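# A shorter proof of the Berlinet–Vajda selection theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the choice between two density estimates when the error is measured by a power of a ϕ-divergence which is a metric. Suppose that one chooses the estimate nearer to the empirical measure on a σ-algebra preserving the distance between the two estimates. Berlinet and Vajda proved that the resulting error is at most three times the optimal error plus twice an empirical term. We prove this theorem at full strength with three triangle inequalities instead of four and without a division into cases. The same lemma gives their bound for the Scheffé selection. The arrangement of the argument is known for total variation, and we do not shorten that special case. We show that, among derivations using only triangle inequalities and the order relations of the problem, none uses fewer than three, and that the three are uniquely determined.

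**AMS subject classification:** 62G05.

**Key Words:** Density estimation, Selection between two estimates, Metric divergences, Scheffé selection, Minimum distance method.

## 1 Introduction and basic concepts

Let $X_1,\dots,X_n$ be a sample from a probability measure $\mu$ with density $f$ on the Borel σ-algebra $\mathcal B^d$ of $\mathbb R^d$, and let $\mu_n$ be its empirical measure. Two probability densities $f_n^{(1)},f_n^{(2)}$, which may depend on the sample, are proposed as estimates of $f$. We identify densities with the measures they define. All inequalities below hold for each fixed sample.

The error is measured by a *metric divergence criterion*. This is a power $D=D_\phi^\pi$, $\pi>0$, of a ϕ-divergence which is a metric on the probability densities. The unattainable optimal selection $f_n^{(0)}$ is an estimate minimizing $D(f_n^{(i)},f)$.

Write $D(\cdot,\cdot|\mathcal S)$ for the criterion applied to restrictions of measures to a sub-σ-algebra $\mathcal S\subset\mathcal B^d$. Suppose that $\mathcal S_n$ *preserves* the distance between the estimates, i.e.

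$$D(f_n^{(1)},f_n^{(2)}|\mathcal S_n)=D(f_n^{(1)},f_n^{(2)}). \tag{1}$$

The *divergence selection rule* is

$$f_n^*=\begin{cases}f_n^{(1)}&\text{if } D(f_n^{(1)},\mu_n|\mathcal S_n)<D(f_n^{(2)},\mu_n|\mathcal S_n),\\ f_n^{(2)}&\text{otherwise.}\end{cases} \tag{2}$$

The main theorem of Berlinet and Vajda (2008a, Theorem 2) states that under (1) and (2)

$$D(f_n^*,f)\le 3D(f_n^{(0)},f)+2D(\mu,\mu_n|\mathcal S_n). \tag{3}$$

It extends Theorem 6.1 of Devroye and Lugosi (2001), which treats the total variation $V(f,g)=\int|f-g|$. Theorem 1 of Berlinet and Vajda is a second extension, bounding the $D$-error of the original Scheffé selection.

Berlinet and Vajda prove the two theorems separately. Each proof introduces indicators for the four possible values of $(f_n^*,f_n^{(0)})$, compares the two estimates through the unknown $\mu$, and uses four triangle inequalities. Here the estimates are compared through $\mu_n$. Both the selected and the optimal estimate lie in one ball centred at $\mu_n$, so their distance is at most twice its radius. This removes the indicators, the cases and one triangle inequality, and it serves for both theorems. Our comparisons refer to the report (2008a), which contains the only proof of (3) for general $D$ that we have seen. The same extensions are also presented in Berlinet and Vajda (2008b).

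We claim no novelty for the ball argument. It is the usual argument for minimum distance functionals; see Donoho and Liu (1988) and Zhu, Jiao and Steinhardt (2019, Lemma D.4). Its use in total variation goes back to Yatracos (1985) and Devroye and Lugosi (2001). The order of steps followed here appears, in terms of linear test functions, in Sections 2.1 and 3 of Mahalanabis and Štefankovič (2007). Compton and Li (2026) use a related scheme for the Hellinger distance, with a different rule and with logarithmic factors.

Thus our simplification is relative to the proof of the general theorem. We do not obtain a chain shorter than the one known for total variation, and the Appendix shows that none exists within a precisely defined class of derivations.

Section 2 contains the common lemma. Sections 3 and 4 deduce the two theorems and can be read independently. No result of Berlinet and Vajda is used.

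## 2 Metric divergences and their restrictions

Let $\phi\ge0$ be convex on $(0,\infty)$ with $\phi(1)=0$. The adjoint function $\phi^*(t)=t\phi(1/t)$ has the same properties. The values $\phi(0)$ and $\phi^*(0)$ are defined as limits. For probability measures $P,Q$ put

$$D_\phi(P,Q|\mathcal S)=\int q\,\phi(p/q)\,d\lambda ,$$

where $p,q$ are densities of their restrictions to $\mathcal S$ with respect to a σ-finite measure $\lambda$ on $\mathcal S$. The conventions are $0\phi(0/0)=0$ and $0\phi(p/0)=p\phi^*(0)$ for $p>0$. We omit $\mathcal S$ when it is $\mathcal B^d$.

The only result we quote is the classical *partition formula*

$$D_\phi(P,Q|\mathcal S)=\sup\sum_{j=1}^m Q(A_j)\,\phi\!\left(\frac{P(A_j)}{Q(A_j)}\right), \tag{4}$$

where the supremum is over all finite partitions $A_1,\dots,A_m\in\mathcal S$ of $\mathbb R^d$. It holds for all $\phi,P,Q,\mathcal S$ as above; see Liese and Vajda (2006) or Polyanskiy and Wu (2025, Chapter 7).

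Since $\mu_n$ has no Lebesgue density, the metric property must be carried over from densities to restrictions of arbitrary measures. The original proof uses this routine fact tacitly.

**Lemma 1.** If $D$ is a metric divergence criterion and $\mathcal S\subset\mathcal B^d$ is a σ-algebra, then $\rho=D(\cdot,\cdot|\mathcal S)$ is a pseudometric on all probability measures on $\mathcal B^d$, and $\rho\le D$.

**Proof.** Fix a partition in (4) and $m$ disjoint unit cubes. Associate with $P$ the density $f_P$ equal to $P(A_j)$ on the $j$-th cube and to zero elsewhere. The $\pi$-th power of the sum in (4) is $D(f_P,f_Q)$, which is a pseudometric in $(P,Q)$. The pseudometric axioms pass to the supremum $\rho$. Replacing $\mathcal S$ by $\mathcal B^d$ admits more partitions, so $\rho\le D$. ∎

Both theorems rest on the next statement.

**Lemma 2.** Let $D,\rho$ be as in Lemma 1. If probability densities $g,h$ satisfy $\rho(g,\mu_n)\le\rho(h,\mu_n)$, then

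$$\rho(g,h)\le 2r,\qquad\text{where}\quad r=D(h,f)+\rho(\mu,\mu_n). \tag{5}$$

**Proof.** We have $\rho(g,\mu_n)\le\rho(h,\mu_n)\le\rho(h,\mu)+\rho(\mu,\mu_n)\le r$. Hence $\rho(g,h)\le\rho(g,\mu_n)+\rho(\mu_n,h)\le2r$. ∎

## 3 The Scheffé selection

Put

$$A_n=\{f_n^{(1)}>f_n^{(2)}\},\qquad \Delta_n=|\mu(A_n)-\mu_n(A_n)|,$$

and let $\mathcal A_n$ be the algebra generated by $A_n$. Total variation is the metric divergence criterion with $\phi(t)=|t-1|$ and $\pi=1$, and

$$V(P,Q|\mathcal A_n)=2|P(A_n)-Q(A_n)|.$$

The *Scheffé selection* is the rule (2) with $V$ and $\mathcal A_n$ in place of $D$ and $\mathcal S_n$. Since both estimates integrate to one,

$$V(f_n^{(1)},f_n^{(2)})=2\int_{A_n}(f_n^{(1)}-f_n^{(2)})=V(f_n^{(1)},f_n^{(2)}|\mathcal A_n). \tag{6}$$

For a metric divergence criterion $D=D_\phi^\pi$ put $c_\phi=(\phi(0)+\phi^*(0))/2$. This constant is finite, because $(2c_\phi)^\pi$ is the distance between two densities with disjoint supports. Bounding the convex functions $\phi$ and $\phi^*$ by their chords on $[0,1]$ gives

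$$q\,\phi(p/q)\le\phi(0)(q-p)_++\phi^*(0)(p-q)_+,\qquad p,q\ge0 .$$

Integration yields, for all probability densities $g,h$, the well-known bound

$$D(g,h)\le[c_\phi V(g,h)]^\pi. \tag{7}$$

**Theorem 1.** Let $f_n^*$ be the Scheffé selection and $D=D_\phi^\pi$ a metric divergence criterion. For either estimate $h\in\{f_n^{(1)},f_n^{(2)}\}$,

$$D(f_n^*,f)\le D(h,f)+(2c_\phi)^\pi\,[V(h,f)+2\Delta_n]^\pi. \tag{8}$$

**Proof.** By (6) and Lemma 2 applied to $V$ and $\mathcal A_n$,

$$V(f_n^*,h)=V(f_n^*,h|\mathcal A_n)\le2[V(h,f)+2\Delta_n]. \tag{9}$$

Insert (7) and (9) into $D(f_n^*,f)\le D(h,f)+D(f_n^*,h)$. ∎

Theorem 1 of Berlinet and Vajda (2008a) is (8) for the $V$-optimal $h$, with $V(h,f)$ replaced by $L_\phi^{-1}(D(h,f)^{1/\pi})$. Their function $L_\phi$ is increasing and by its definition satisfies $L_\phi(V(h,f))\le D_\phi(h,f)$. The replacement can therefore only enlarge the right-hand side, so (8) implies their theorem.

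After the same replacement, the next statement gives their Corollary 1 without its extra factor $2^{1-\pi}$.

**Corollary 1.** Under the assumptions of Theorem 1,

$$D(f_n^*,f)\le c_\phi^\pi\,[3V(h,f)+4\Delta_n]^\pi .$$

**Proof.** By (9) and the triangle inequality, $V(f_n^*,f)\le3V(h,f)+4\Delta_n$. Apply (7). ∎

## 4 The divergence selection

We come to the main theorem. Its case $h=f_n^{(0)}$ is exactly (3).

**Theorem 2.** Let $D$ be a metric divergence criterion, let $\mathcal S_n$ satisfy (1), and let $f_n^*$ be given by (2). For either estimate $h\in\{f_n^{(1)},f_n^{(2)}\}$,

$$D(f_n^*,f)\le3D(h,f)+2D(\mu,\mu_n|\mathcal S_n).$$

**Proof.** Put $\rho=D(\cdot,\cdot|\mathcal S_n)$. By (1), $D(f_n^*,h)=\rho(f_n^*,h)$, and by (2), Lemma 2 applies to $g=f_n^*$. Therefore

$$D(f_n^*,f)\le D(h,f)+\rho(f_n^*,h)\le 3D(h,f)+2\rho(\mu,\mu_n).\qquad∎$$

The introductory formula (6) of Berlinet and Vajda (2008a) is written for $D_\phi$, without an exponent. When $D_\phi$ is itself a metric, it is the case $\pi=1$ of Theorem 2. The following example shows that in general the exponent cannot be omitted.

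**Example 1.** Let $f=f_n^{(1)}$ take the values $1/4$ and $3/4$ on $[0,1)$ and $[1,2)$, and let $f_n^{(2)}$ take the values $3/4$ and $1/4$ there. The algebra $\mathcal S_n$ generated by $[0,1)$ satisfies (1). For $n=2$, each interval contains one observation with probability $3/8$. On this event there is a tie in (2), so $f_n^*=f_n^{(2)}$, whereas $f_n^{(0)}=f$.

Take $\phi(t)=(\sqrt t-1)^2$, for which $D_\phi^{1/2}$ is the Hellinger metric. Then

$$D_\phi(f_n^*,f)=2-\sqrt3>0.26,$$

while

$$3D_\phi(f_n^{(0)},f)+2D_\phi(\mu,\mu_n|\mathcal S_n)=4-\sqrt2-\sqrt6<0.14 .$$

**Remark.** The printed proof of (3) uses $D(f_n^{(2)},\mu|\mathcal S_n)\le D(f_n^{(1)},\mu|\mathcal S_n)$ when $f_n^*=f_n^{(2)}$ and $f_n^{(0)}=f_n^{(1)}$. This fails in Example 1, since the rule compares distances to $\mu_n$ and not to $\mu$. The slip is repaired by applying the rule one line earlier. Our count of four triangle inequalities applies to the repaired proof as well.

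## 5 Appendix

This section is not needed for Theorems 1 and 2. It determines which families of triangle inequalities yield (3) when nothing else is known about the distances except the relations (10) below. It makes no assertion about arguments using further properties of $\phi$.

Let $M$ be a set containing four distinct points $g,h,\mu,\nu$ and any number of auxiliary points. The four points stand for the selected estimate, the optimal estimate, the true measure and the empirical measure. Consider symmetric functions $D,\rho:M\times M\to[0,\infty)$ vanishing on the diagonal. Call the pair $(D,\rho)$ *admissible* if

$$\rho\le D,\qquad \rho(g,h)=D(g,h),\qquad \rho(g,\nu)\le\rho(h,\nu),\qquad D(h,\mu)\le D(g,\mu). \tag{10}$$

These relations express monotonicity, preservation, selection and optimality.

For distinct $x,y,z\in M$, let $D[x,y,z]$ denote the inequality $D(x,z)\le D(x,y)+D(y,z)$, identified with $D[z,y,x]$. Define $\rho[x,y,z]$ in the same way. Call a family of such inequalities *adequate* if every admissible pair satisfying them also satisfies

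$$D(g,\mu)\le3D(h,\mu)+2\rho(\mu,\nu). \tag{11}$$

**Theorem A1.** A family of triangle inequalities is adequate if and only if it contains one of the families

$$\mathcal T_3=\{D[g,h,\mu],\ \rho[h,\mu,\nu],\ \rho[g,\nu,h]\},$$

$$\mathcal T_4=\{D[g,h,\mu],\ \rho[h,\mu,\nu],\ \rho[g,\mu,h],\ \rho[g,\nu,\mu]\}.$$

In particular, no adequate family has fewer than three members, and $\mathcal T_3$ is the only one with three.

**Proof.** The proofs of Lemma 2 and Theorem 2 use only (10) and $\mathcal T_3$, so $\mathcal T_3$ is adequate. From (10) and $\mathcal T_4$ we get

$$\rho(g,h)\le\rho(h,\mu)+\rho(\mu,\nu)+\rho(g,\nu)\le\rho(h,\mu)+\rho(\mu,\nu)+\rho(h,\nu)\le2D(h,\mu)+2\rho(\mu,\nu),$$

and $D[g,h,\mu]$ then gives (11).

For the converse we construct four pairs $(D,\rho)$. In each row of the table, a function equals 1 on the listed pairs of points and 6 on all other pairs of distinct points of $M$. For such a function, the inequality $[x,y,z]$ fails exactly when $xy$ and $yz$ are listed and $xz$ is not. This gives the last column.

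| $D=1$ on | $\rho=1$ on | All failing triangle inequalities |
|---|---|---|
| $gh,\ h\mu$ | all pairs of distinct points | $D[g,h,\mu]$ |
| $h\mu$ | $h\mu,\ \mu\nu$ | $\rho[h,\mu,\nu]$ |
| $h\mu$ | $h\mu,\ \mu\nu,\ h\nu,\ g\nu$ | $\rho[g,\nu,h],\ \rho[g,\nu,\mu]$ |
| $h\mu$ | $h\mu,\ \mu\nu,\ h\nu,\ g\nu,\ g\mu$ | $\rho[g,\nu,h],\ \rho[g,\mu,h]$ |

Each row satisfies (10) and violates (11), which reads $6\le5$. An adequate family must therefore contain a failing inequality from every row. By the first two rows it contains $D[g,h,\mu]$ and $\rho[h,\mu,\nu]$. By the last two it contains either $\rho[g,\nu,h]$, or both $\rho[g,\nu,\mu]$ and $\rho[g,\mu,h]$. ∎

There are thus exactly two irredundant adequate families. The repaired proof of Berlinet and Vajda uses $\mathcal T_4$, and the proof given here uses $\mathcal T_3$.
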